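# Non-Stationary Online Resource Allocation: The Value of a Second Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Jiang and Wang (2026) consider online allocation of several resources when type probabilities follow an unknown schedule and rewards must be learned online. With one historical type per period, they obtain poly-logarithmic regret if all arrival probabilities are bounded below, and they exhibit one schedule that forces linear regret. We ask how much regret a given schedule forces, and how many samples per period are needed to incur no more than that.

We define an explicit index $\Psi$ of the schedule and the resource network. Suppose each type is expected at least $\sqrt T$ times in $T$ periods, with no restriction on when it arrives. Then the minimax regret of a policy that knows the schedule is $\Psi$, up to a factor $O(\log^2T)$. A policy with *two* type-only samples per period attains this on all such schedules simultaneously. With *one* sample this is impossible, and the optimal loss factor is $\tilde\Theta(T^{1/4})$. Without any condition on volumes, we also determine exactly which schedules admit sublinear regret.

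## 1. Introduction

Products are launched, withdrawn and sold in limited windows, so the mix of requests facing a seller changes over a season. Feng, Jiang and Wang (2026) model this with an arbitrary *schedule* of type probabilities, one distribution per period. Each type has a fixed but unknown reward distribution. The seller sees one historical sample per period, possibly without its reward.

For such type-only samples, their results describe two extremes. If every type has probability at least $\gamma>0$ in every period, regret $O(\log^3T)$ is attainable. If one type fills the first half of the season and another fills the second, regret is linear. A product that ramps up from zero, pauses or fades out is covered by neither result. This leads to our question:

> *What is the optimal regret for a given arrival schedule, and is one sample per period enough to attain it?*

### 1.1 Our Main Results and Contributions

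**The Regret of a Schedule.** Two things make a schedule hard. Decisions on one type may be due before the *rewards* of a competing type have been observed. They may also be due before the *demand* of that type is resolved. Our index $\Psi$ has one term for each effect. The network enters through widest paths in the graph of types that share a resource.

> **Main Result.** Under a mild condition on total volumes, the minimax regret for a known schedule is $\Psi$ up to a factor $O(\log^2T)$. Two type-only samples per period suffice for regret $O(\Psi\log^2T)$. The best guarantee of this form from one sample is $\tilde\Theta(T^{1/4})\cdot\Psi$.

The index produces a continuum of rates. A product whose arrival probability rises linearly from zero costs $\tilde\Theta(T^{1/2})$, and one that fades out linearly costs $\tilde\Theta(T^{1/3})$. If all types are present at both ends of the season, arbitrary behavior in the middle costs only $O(\log^2T)$. See Example 1.

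**One Sample versus Two.** A re-solving policy must round service probabilities that are within estimation error of 0 or 1. One sample per period estimates future demand, but it does not reveal the error of that estimate, because every sampled sequence could have come from a deterministic schedule. The disagreements between two samples do reveal it.

Table 1 compares the closest results. Xu et al. (2026) also allow time-varying rewards and infinitely many types, which we do not.

*Table 1. Comparison with the closest results.*

| Work | Prior information | Schedules | Regret |
|---|---|---|---|
| Jiang, Ma and Zhang (2025); Zhang (2026) | all distributions | stationary | $\Theta(\log^2T)$ |
| Xu et al. (2026) | one sample with rewards | smooth and positive, with non-degeneracy | $O(\log^2T)$ |
| Feng, Jiang and Wang (2026) | one sample with rewards | general | $\tilde O(\sqrt T)$ |
| Feng, Jiang and Wang (2026) | one type-only sample | probabilities at least $\gamma$ | $O(\log^3T)$ |
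| This paper | two type-only samples | each schedule meeting Assumption 2 | $\tilde\Theta(\Psi)$ |

### 1.2 Other Related Literature

**Network Revenue Management.** We use the semi-fluid relaxation, myopic regret and boundary rounding of Jiang, Ma and Zhang (2025), as do Feng, Jiang and Wang. Related ideas appear in Bumpensanti and Wang (2020), Vera and Banerjee (2021), and Besbes, Kanoria and Kumar (2024). Our lower bounds follow Bray (2025) in relating regret to errors in forecasting the hindsight solution. It is known that disappearing types can force regret of order $\sqrt T$ (Banerjee and Freund 2024; see also Arlotto et al. 2026). Our sensitivity lemma uses the elementary vectors of Rockafellar (1969), in the spirit of Granot and Veinott (1985).

**Allocation with Samples.** Balseiro et al. (2023), Ghuge, Singla and Wang (2025), and Faw, Singla and Wang (2026) give strong guarantees from one sample with rewards. The last of these nearly matches the worst-case guarantee for known distributions. Our separation concerns a finer benchmark, which varies with the schedule. That a variance estimate needs two draws per stratum is classical (Cochran 1977), and Garg et al. (2023) separate one sample from two in distribution testing.

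## 2. Preliminaries

There are $m$ resources with capacities $C\in\mathbb R^m_{\ge0}$, $n\ge2$ types, and $T\ge3$ periods. Type $j$ consumes $a_j\in\mathbb R^m_{\ge0}$, the $j$-th column of a matrix $A$. Independently across periods, query $t$ has type $j_t\sim P_t$ and reward $r_t\sim F_{j_t}$. The policy observes both, then irrevocably accepts or rejects the query subject to capacity. We call $P=(P_1,\dots,P_T)$ the schedule.

**Assumption 1.** Each $F_j$ is supported on an interval in $(0,\bar r]$, on which its density lies in $[\alpha,\beta]$, where $0<\alpha<\beta$.

Policies know $A,C,T,\alpha,\beta,\bar r$ and may randomize. For the lower bounds, we take $\bar r$ larger than a constant depending on $A,\alpha,\beta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $A,\alpha,\beta,\bar r$. We write $\wedge$ and $\vee$ for minimum and maximum, and set $0/0=0$.

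**Samples and Regret.** A type-only sample for period $t$ is an independent draw from $P_t$, revealed before period 1. A reward-observed sample also carries a reward. Let $V^{\rm off}$ be the offline optimum and $V^\pi$ the reward of policy $\pi$. Define
$$\operatorname{Reg}(\pi,P)=\sup_{F,C}\mathbb E[V^{\rm off}-V^\pi],\qquad R^*(P)=\inf_\pi\operatorname{Reg}(\pi,P).$$
The infimum is over policies that know $P$ but have no historical rewards. Such a policy can simulate any number of type-only samples.

**The Index of a Schedule.** For $0\le t\le T$, define the past volume, future volume and future variance of type $j$ by
$$N_j(t)=\sum_{u\le t}P_u(j),\qquad B_j(t)=\sum_{u>t}P_u(j),\qquad \sigma_j(t)^2=\sum_{u>t}P_u(j)(1-P_u(j)).$$
Its total volume is $\mu_j=N_j(T)$.

Two types are *adjacent* if they use a common resource. Given weights $v\in\mathbb R^n_{\ge0}$, the *width* of a path is the least weight of its types, endpoints included. Let $w_{ij}(v)$ be the largest width of a path from $i$ to $j$, or 0 if there is none. In particular $w_{ii}(v)=v_i$. Put $W_{ij}=w_{ij}(\mu)$ and
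$$H_i(t,x)=\frac{N_i(t)}{\mu_i}\cdot\frac{x^2}{B_i(t)+x}.$$
Informally, $H_i(t,x)$ is the cost of discovering at time $t$ that the total number of type-$i$ acceptances should change by $x$. Our index is $\Psi=1+\Psi^{\rm rew}+\Psi^{\rm dem}$, where
$$\Psi^{\rm rew}=\max_{t,\ i\ne j}\frac{H_i(t,W_{ij})}{1+N_j(t)},\qquad \Psi^{\rm dem}=\max_{t,\ i\ne j}H_i\big(t,\ \sigma_j(t)\wedge W_{ij}\big).$$
For $x\le\mu_i$ we have
$$H_i(t,x)\le N_i(t)\,x/\mu_i\le x\wedge N_i(t).\tag{1}$$
Hence $\Psi^{\rm dem}\le\sqrt T$. The next assumption is needed only to show that $\Psi^{\rm dem}$ is a lower bound.

**Assumption 2.** $\min_k\mu_k\ge\max_j\sigma_j(0)$.

It holds whenever every $\mu_k\ge\sqrt T$, and for every deterministic schedule.

**Semi-fluid Benchmark.** Let $g_j(q)=F_j^{-1}(1-q)$ and $G_j(q)=\int_0^qg_j$. The slopes of $g_j$ lie in $[-1/\alpha,-1/\beta]$. For capacities $c$ and integer counts $b$, define
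$$V(c,b)=\max\Big\{\sum_jb_jG_j(y_j/b_j):\ Ay\le c,\ 0\le y\le b\Big\}.\tag{2}$$
The optimizer is unique by strict concavity.

**Lemma 1.** *If $d$ counts the arrivals of each type over the whole horizon, then $0\le\mathbb EV(C,d)-\mathbb EV^{\rm off}\lesssim1$.*

## 3. Quantile-Based Policy with a Data-Driven Margin

All our upper bounds use the following policy and differ only in the margin $\rho$. Let $(j'_u)$ be the first sample sequence and $(j''_u)$ the second.

**Algorithm 1.** In period $t$, with remaining capacity $c$ and arriving type $i$:

1. Set $\hat b_j=\mathbf 1\{j=i\}+\#\{u>t:j'_u=j\}$ for each $j$.
2. Let $\hat F_j$ be the empirical distribution of the $\nu_j$ type-$j$ rewards seen before period $t$. If $\nu_j=0$, use the point mass at $\bar r$.
3. Solve (2) with $c$, $\hat b$ and $\hat F$. Call the solution $\hat y$, and put $\hat q=\hat y_i/\hat b_i$.
4. Choose a margin $\rho\ge1/\hat b_i$ without looking at $r_t$.
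5. If $\hat q\le\rho$, reject. Otherwise, if $\hat q\ge1-\rho$, accept. Otherwise, accept exactly when $r_t\ge\hat F_i^{-1}(1-\hat q)$.

The policy is feasible, since $\hat q>\rho$ implies $\hat y_i>1$ and hence $a_i\le c$.

**Propagation of Errors.** The margin should match the error in $\hat q$. The next lemma shows that an error about type $j$ affects type $i$ only up to the width of the best path between them.

**Lemma 2.** *Let $y$ solve (2). Let $\hat y$ solve it with the same $c$, counts $\hat b$, and concave functions $\hat G_j$ whose one-sided derivatives are within $\epsilon_j$ of $g_j$. With $w_{ij}=w_{ij}(b\vee\hat b)$,*
$$|\hat y_i-y_i|\lesssim\sum_j\Big(\epsilon_jw_{ij}+\min\{|\hat b_j-b_j|,\ w_{ij}\}\Big).$$

**Margin Computation.** Write $\hat w_{ij}=w_{ij}(\hat b)$. For a confidence parameter $L\ge1$ and a vector $v$ of demand deviations, define
$$M(v)=\frac{\kappa}{\hat b_i}\Big(L+\sum_j\Big[\hat w_{ij}\sqrt{\tfrac{L}{L+\nu_j}}+\min\{v_j\sqrt L,\ \hat w_{ij}\}\Big]\Big).$$
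Here $\kappa\ge1$ is a constant fixed in Appendix A. Two samples give an unbiased estimate of $\sigma_j(t)^2$, and with it our reference margin:
$$\hat\sigma_j^2=\#\{u>t:\ j'_u=j,\ j''_u\ne j\},\qquad\rho^\star=M(\hat\sigma).$$
For a single-sample policy, we draw the second sample for the analysis only.

**Myopic Regret.** Let $b$ count the actual types in periods $t,\dots,T$, and let $\tilde q$ be the probability over $r_t$ that Step 5 accepts. With $e_i$ the $i$-th unit vector, define
$$\Delta_t=V(c,b)-G_i(\tilde q)-\tilde q\,V(c-a_i,b-e_i)-(1-\tilde q)V(c,b-e_i),$$
omitting terms of weight zero. The reward $r_t$ is independent of the threshold and of future types, given $j_t$. Telescoping and Lemma 1 therefore give
$$\mathbb E[V^{\rm off}-V^\pi]\le\sum_t\mathbb E\Delta_t.\tag{3}$$

**Lemma 3.** *Always $\Delta_t\lesssim1$. Let $s=s_i(t):=N_i(t)\wedge B_i(t)$, and suppose $s\ge8L$. Given $j_t=i$, with probability $1-O(e^{-L})$ we have $\hat b_i\asymp B_i(t)$, $(\rho^\star)^2\lesssim L\Psi/s$, and*
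$$\Delta_t\lesssim\frac1s+\begin{cases}\rho^2&\text{if }\rho\ge\rho^\star,\\ \rho^\star&\text{if }\rho\le\rho^\star.\end{cases}$$

A sufficient margin thus has a quadratic cost, while an insufficient one may have a linear cost.

## 4. Near-Optimal Regret with Two Type-Only Samples

**Theorem 1.** *For every schedule $P$, Algorithm 1 with $\rho=\rho^\star$ and $L=\log T$ satisfies*
$$\operatorname{Reg}(\pi,P)\lesssim\Psi\log^2T.$$
*If the first sample is reward-observed and its rewards are included in Step 2, then $\Psi$ can be replaced by $1+\Psi^{\rm dem}$.*

**Theorem 2.** *For every network $A$ and schedule $P$, we have $1+R^*(P)\gtrsim\Psi^{\rm rew}$. Under Assumption 2 we also have $1+R^*(P)\gtrsim\Psi^{\rm dem}$, and this second bound holds even for policies that know $F$.*

Under Assumption 2, therefore,
$$\Psi\lesssim1+R^*(P)\lesssim\Psi\log^2T,$$
and the two-sample policy has regret $O((1+R^*(P))\log^2T)$. The factor $\log^2T$ in Theorem 1 cannot be reduced in general. Zhang (2026) proves regret $\Omega(\log^2T)$ for the multi-secretary problem with a mixture of two separated uniform distributions. That is a stationary two-type instance with $\Psi=O(1)$.

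**Example 1.** In (a)–(c) there is one resource, and the parameters $\gamma,\eta,\tau>0$ are fixed.

(a) *An arbitrary middle.* Every type has probability at least $\gamma$ during the first and last $\eta T$ periods. Then $t/(1+N_j(t))$ and $\sigma_j(t)^2/B_i(t)$ are bounded, so $\Psi=O(1)$.

(b) *A launch.* There are two types, and $P_t(2)=\frac12(t/T)^\tau$. Since $\sigma_1=\sigma_2$, we have $\Psi^{\rm dem}\le1$. The reward term has order $\max_t t/(1+t^{\tau+1}T^{-\tau})$. Hence $R^*=\tilde\Theta(T^{\tau/(\tau+1)})$.

(c) *A phase-out.* Here $P_t(1)=\frac12(1-t/T)^\tau$, and two other types share the remaining probability equally. The reward term is bounded. With $u=T-t$, the demand term has order $\max_u u/(u^{\tau+1}T^{-\tau}+\sqrt u)$. Hence $R^*=\tilde\Theta(T^{\tau/(2\tau+1)})$.

(d) *A connecting product.* Type 3 uses both of two resources and has probability $T^{\tau-1}$ in each period, where $\tau<1$. The remaining probability goes to type 1, which uses resource 1, in the first half. It goes to type 2, which uses resource 2, in the second half. All widths between distinct types have order $T^\tau$, and $R^*=\tilde\Theta(T^\tau)$.

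**Key Aspects of the Proofs.** Theorem 1 follows by summing Lemma 3. For Theorem 2, we show that a policy with small regret must forecast its own final number of type-$i$ acceptances. We then make the resources along a widest path expensive, which ties that number to the rewards or the demand of type $j$. Appendix B gives the details.

## 5. The Cost of Having a Single Sample

We begin with the impossibility result.

**Theorem 3.** *Consider one resource and three types that each consume one unit. Let $T$ be large and let $2\le h\le\sqrt T/2$ be an integer. There is a schedule $P^\circ$ with $\Psi\lesssim h$ and a family of schedules $P^\omega$ with $\Psi\lesssim1$, all meeting Assumption 2, such that every single-sample policy satisfies*
$$1+\operatorname{Reg}(\pi,P^\circ)\gtrsim\sqrt T\qquad\text{or}\qquad1+\max_\omega\operatorname{Reg}(\pi,P^\omega)\gtrsim h.$$
*This holds even if the policy knows $F$.*

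Taking $h=\lceil T^{1/4}\rceil$, every single-sample policy has regret $\gtrsim T^{1/4}\Psi$ on some schedule. The next theorem matches this factor on every network.

**Algorithm Design.** We use the largest possible demand deviation, but cap the margin at a level $\theta$:
$$\rho_\theta=\max\big\{1/\hat b_i,\ \min\{\theta,\ M(\sqrt T,\dots,\sqrt T)\}\big\}.$$

**Theorem 4.** *Let $L=\log T$ and $\theta\in(0,1]$. For every schedule, Algorithm 1 with margin $\rho_\theta$ satisfies*
$$\operatorname{Reg}(\pi,P)\lesssim\theta^{-1}\Psi\log^2T+\theta\sqrt{T\log T}.$$
*For $\theta=T^{-1/4}$ this is $O(T^{1/4}\Psi\log^2T)$. With the single-sample margin $M(\sqrt{\hat b_1},\dots,\sqrt{\hat b_n})$ instead, Theorem 1 holds with $\sqrt{B_j(t)}$ replacing $\sigma_j(t)$ in $\Psi$.*

The last statement shows that one sample suffices when all arrival probabilities are bounded away from 1, as they are under the minimum-arrival-probability assumption. The second sample matters when arrivals may be nearly deterministic. For sublinear regret it is never needed.

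**Corollary 1.** *For any sequence of schedules with $T\to\infty$, the following are equivalent.*

1. *$R^*(P)=o(T)$.*
2. *For every $\eta>0$, $\ \inf\{N_j(t):\ i\ne j,\ N_i(t)\ge\eta T,\ W_{ij}\ge\eta T\}\to\infty$, where $\inf\emptyset=\infty$.*
3. *Algorithm 1 with one type-only sample and $\rho=1/\hat b_i$ has regret $o(T)$.*

## 6. Conclusion and Future Directions

The regret forced by a schedule is governed by one time and one pair of types, linked by a widest path. Two samples per period attain it up to logarithmic factors, and one sample can lose a polynomial factor.

We leave three questions open. Assumption 2 keeps fluctuations of total demand from pushing our hard instance out of its critical range, and we have not determined the optimal demand term without it. Our constants depend on the fixed network and are not optimized. Finally, the exact logarithmic factor for an individual schedule is not determined here.

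## References

Arlotto, A., Liang, Y., Liu, M., Wei, Y. (2026). Online selection with disappearing types: Protection levels and constant optimality gaps. arXiv:2611.41294.

Balseiro, S., Kumar, R., Mirrokni, V., Sivan, B., Wang, D. (2023). Robust budget pacing with a single sample. arXiv:2302.02006.

Banerjee, S., Freund, D. (2024). Good prophets know when the end is near. *Management Science*.

Besbes, O., Kanoria, Y., Kumar, A. (2024). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bray, R. (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

Bumpensanti, P., Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Cochran, W. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Faw, M., Singla, S., Wang, Y. (2026). Online allocation using few samples. arXiv:2609.17343.

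Feng, Y., Jiang, J., Wang, Y. (2026). Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.

Garg, S., Pabbaraju, C., Shiragur, K., Valiant, G. (2023). Testing with non-identically distributed samples. arXiv preprint.

Ghuge, R., Singla, S., Wang, Y. (2025). Single-sample and robust online resource allocation. arXiv:2505.02963.

Granot, F., Veinott, A. (1985). Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10(3).

Jiang, J., Ma, W., Zhang, J. (2025). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*.

Vera, A., Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

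Xu, H., Shen, O., Glynn, P., Ye, Y., Jaillet, P. (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

Zhang, J. (2026). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

## Appendix A. Missing Proofs in Sections 2 and 3

**Proof of Lemma 1.** Condition on the types. A type-$j$ query accepted with probability $q$ earns at most $G_j(q)$ in expectation. The expected acceptance counts of the offline optimum are feasible in (2), so concavity gives the first inequality.

For the second, let $y$ solve $V(C,d)$ and accept the $k=\lfloor y_j\rfloor$ best queries of each type $j$. Rounding costs at most $\bar r$ per type. Suppose $k\ge1$. Let $p=g_j(k/d_j)$, let $Y$ count the type-$j$ rewards above $p$, and let $r_{(k)}$ be the $k$-th largest. The accepted rewards sum to at least
$$pk+\sum_{t:j_t=j}(r_t-p)^+-|Y-k|\,|r_{(k)}-p|.$$
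The first two terms have total mean $d_jG_j(k/d_j)$. Since $Y$ is binomial with mean $k$, we have $\mathbb E(Y-k)^2\le d_j$. Also $r_{(k)}=g_j(U)$ with $U\sim\mathrm{Beta}(k,d_j+1-k)$, and $\mathbb E(U-k/d_j)^2\le1/d_j$. By Cauchy–Schwarz, the subtracted term has mean at most $1/\alpha$. ∎

**Proof of Lemma 2.** An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector $v$ in an $n$-dimensional subspace is a sum of at most $n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $v$ (Rockafellar 1969).

Assume $\hat y_i\ne y_i$. Apply this to $v=(\hat y-y,\,-A(\hat y-y))\in\ker[A\ I]$, whose last $m$ entries are the changes in slack. Some summand $z$ has $|z_i|\ge|v_i|/n$, and $|z|\le|v|$ entrywise. There are finitely many elementary vectors up to scaling, so all nonzero entries of $z$ have magnitude $\asymp|z_i|$.

Let $S$ be the set of types in the support of $z$. It is connected. Otherwise, restricting $z$ to one component and the resources that it uses would give a kernel vector of smaller support. Choose $k\in S$ minimizing $b_k\vee\hat b_k$. Then
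$$|z_i|\lesssim b_k\vee\hat b_k\le w_{ij}\qquad\text{for all }j\in S.$$

*Case 1: $|z_j|\le2|\hat b_j-b_j|$ for some $j\in S$.* Then $|z_i|\lesssim\min\{|\hat b_j-b_j|,w_{ij}\}$, as required.

*Case 2: $|z_j|>2|\hat b_j-b_j|$ for all $j\in S$.* Since $|z_j|\le b_j\vee\hat b_j$, both counts are positive. Put $q_j=y_j/b_j$ and $\hat q_j=\hat y_j/\hat b_j$. The quantity
$$b_j(\hat q_j-q_j)=v_j+(b_j-\hat b_j)\hat q_j$$
has the sign of $z_j$ and magnitude at least $|z_j|/2$.

Thus $z_j>0$ implies $q_j<1$ and $\hat q_j>0$, and $z_j<0$ implies $q_j>0$ and $\hat q_j<1$. A negative slack entry of $z$ implies positive slack at $y$, and a positive one implies positive slack at $\hat y$. So $z$ is a feasible direction at $y$, and $-z$ is a feasible direction at $\hat y$. Adding the two optimality conditions gives
$$\sum_{j\in S}z_j\big(g_j(q_j)-g_j(\hat q_j)\big)\le\sum_{j\in S}|z_j|\epsilon_j.$$
Each term on the left is at least $z_j^2/(2\beta b_j)$. Keeping only the term $k$ gives $|z_i|\lesssim b_k\sum_{j\in S}\epsilon_j\le\sum_j\epsilon_jw_{ij}$. ∎

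**Proof of Lemma 3.** We omit the argument $t$ from $N_j,B_j,\sigma_j$. Let $y$ solve $V(c,b)$, and put $q=y_i/b_i$.

*Step 1: a deterministic bound.* For $x\in\{0,1\}$ with $xa_i\le c$, set
$$\delta_x=V(c,b)-V(c-xa_i,b-e_i)-G_i(q)-g_i(q)(x-q).$$
The slope bound on $g_i$ gives $\Delta_t\le\tilde q\delta_1+(1-\tilde q)\delta_0+(\tilde q-q)^2/(2\alpha)$.

Always $\delta_x\lesssim1$. Indeed, $y$ becomes feasible for the second program after reducing $y_i$ by at most one and removing $O(1)$ units from the types that use each violated resource.

If $b_i\ge2$ and $0\le y_i-x\le b_i-1$, then $y-xe_i$ is already feasible. Its type-$i$ service probability is $q+(q-x)/(b_i-1)$, so the slope bound gives $\delta_x\le1/(2\alpha(b_i-1))$. Hence
$$\Delta_t\lesssim\frac1{b_i}+(\tilde q-q)^2+\tilde q\,\mathbf 1\{y_i<1\}+(1-\tilde q)\mathbf 1\{y_i>b_i-1\}\lesssim1.\tag{4}$$

*Step 2: concentration.* By Bernstein's inequality, a sum $Y$ of independent indicators satisfies $|Y-\mathbb EY|\le\sqrt{2L\operatorname{Var}Y}+L$ with probability at least $1-2e^{-L}$. This implies $|Y-\mathbb EY|\le\mathbb EY/2+2L$. So with probability $1-O(e^{-L})$, for all $j$,
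$$b_j+L\asymp\hat b_j+L\asymp B_j+L,\qquad\nu_j+L\asymp N_j+L,$$
$$\hat\sigma_j^2+L\asymp\sigma_j^2+L,\qquad|\hat b_j-b_j|\lesssim\hat\sigma_j\sqrt L+L.$$
Since $B_i\ge8L$, we also have $b_i\asymp\hat b_i\asymp B_i$.

Given the types, if $\nu_j\ge1$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat F_j-F_j\|_\infty\le\sqrt{L/\nu_j}$ with probability at least $1-2e^{-2L}$. For $u\in(0,1)$, the point $\hat F_j^{-1}(u)$ lies in the support of $F_j$, and $|F_j(\hat F_j^{-1}(u))-u|\le\|\hat F_j-F_j\|_\infty$. Thus Lemma 2 applies with $\epsilon_j\lesssim\sqrt{L/(L+\nu_j)}$. This is also true when $\nu_j=0$. We work on the intersection of these events.

*Step 3: the effect of the margin.* We have $w_{ij}(b\vee\hat b)\lesssim\hat w_{ij}+L$ and $\hat w_{ii}=\hat b_i$. By Lemma 2 and Step 2, a sufficiently large constant $\kappa$ ensures
$$|\hat y_i-y_i|+|\hat b_i-b_i|+1\le\rho^\star\hat b_i,\qquad\|\hat F_i-F_i\|_\infty\le\rho^\star.\tag{5}$$
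Therefore $|\hat q-q|\le\rho^\star$ and $|\tilde q-\hat q|\le\rho\vee\rho^\star$.

Suppose $\rho\ge\rho^\star$. If $\rho\ge1/2$, the claim follows from $\Delta_t\lesssim1$. Otherwise, $\tilde q>0$ implies $\hat q>\rho$, so $y_i>1$ by (5). Similarly, $\tilde q<1$ implies $\hat q<1-\rho$, so $b_i-y_i>1$. Both indicator terms in (4) vanish, and $\Delta_t\lesssim1/s+\rho^2$.

Suppose $\rho\le\rho^\star$. Each of the last three terms in (4) is at most $|\tilde q-q|+1/b_i$. Hence $\Delta_t\lesssim1/s+\rho^\star$.

*Step 4: the size of $\rho^\star$.* Step 2 gives $\hat w_{ij}\lesssim(W_{ij}\wedge B_i)+L$. Therefore
$$(\rho^\star)^2\lesssim\frac{L^2}{B_i^2}+\frac L{B_i^2}\sum_j\Big[\frac{(W_{ij}\wedge B_i)^2}{1+N_j}+(\sigma_j\wedge W_{ij}\wedge B_i)^2\Big].$$
The first term is at most $L/s$. Since $s\le2N_iB_i/\mu_i$ and $(x\wedge B_i)^2/B_i\le2x^2/(B_i+x)$,
$$(x\wedge B_i)^2/B_i^2\le4H_i(t,x)/s.$$
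So the terms with $j\ne i$ contribute $O(L\Psi/s)$. For $j=i$, use $H_i(t,\mu_i)\le N_i$ and $\sigma_i^2\le B_i$. ∎

## Appendix B. Missing Proofs in Section 4

**Proof of Theorem 1.** For $x\ge1$,
$$\sum_tP_t(i)\min\Big\{1,\frac x{s_i(t)}\Big\}\le\sum_t\Big[\frac{2xP_t(i)}{x+N_i(t)}+\frac{4xP_t(i)}{x+B_i(t-1)}\Big]\le6x\log\Big(1+\frac Tx\Big).\tag{6}$$
The last step compares each sum with an integral. Lemma 3 gives
$$\mathbb E[\Delta_t\mid j_t=i]\lesssim\min\{1,L\Psi/s_i(t)\}+e^{-L},$$
where we use $\Delta_t\lesssim1$ if $s_i(t)<8L$. Now apply (3) and (6).

With a reward-observed sample, $\mathbb E\nu_j\ge\mu_j$. In Step 4 we may then replace $1+N_j$ by $1+\mu_j$, and $H_i(t,W_{ij})\le\mu_j$ by (1). ∎

For the lower bounds, fix $P,F,C$ and any policy, and put $R=1+\mathbb E[V^{\rm off}-V^\pi]$. Let $y$ solve $V(C,d)$, and put $q_k=y_k/d_k$ and $p_k=g_k(q_k)$. For a fixed set $I$ of periods, let $d_k(I)$ and $X_k(I)$ count the type-$k$ arrivals and acceptances in $I$. Write $X_k=X_k([1,T])$ and
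$$D=\sum_kp_k(y_k-X_k).$$

**Lemma 4.** *The following hold.*

*(a) $D\ge0$ and $\mathbb ED\lesssim R$.*

*(b) $\mathbb E|X_k(I)-q_kd_k(I)|\lesssim\sqrt{R\,\mathbb Ed_k(I)}$.*

*(c) If $N_i(t)>0$, the forecast $Z=\mu_iX_i([1,t])/N_i(t)$ satisfies $\mathbb E|X_i-Z|\lesssim\sqrt{R\,B_i(t)\mu_i/N_i(t)}$.*

*Proof.* The vector $X$ is feasible for $V(C,d)$, so first-order optimality gives $D\ge0$. Let $x_u$ indicate acceptance of query $u$. Let $\tilde q_u$ be its conditional mean given all types, the samples, the policy's random seed and the earlier rewards. With $k=j_u$, the conditional expected reward in period $u$ is at most
$$G_k(\tilde q_u)\le G_k(q_k)+p_k(\tilde q_u-q_k)-(\tilde q_u-q_k)^2/(2\beta).$$
Sum over $u$, and note that $p$ and $q$ depend only on the types. Lemma 1 gives
$$\mathbb ED+\frac1{2\beta}\,\mathbb E\sum_u(\tilde q_u-q_{j_u})^2\lesssim R,\tag{7}$$
which proves (a).

For (b), split the difference into $\sum(x_u-\tilde q_u)$ and $\sum(\tilde q_u-q_k)$, both over type-$k$ queries in $I$. The first is a sum of martingale differences with second moment at most $\mathbb Ed_k(I)$. The second is bounded by Cauchy–Schwarz and (7).

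Since $\operatorname{Var}d_k(I)\le\mathbb Ed_k(I)$, part (b) remains true with $q_k\mathbb Ed_k(I)$ in place of $q_kd_k(I)$. Part (c) then follows from
$$X_i-Z=\big[X_i((t,T])-q_iB_i(t)\big]-\frac{B_i(t)}{N_i(t)}\big[X_i([1,t])-q_iN_i(t)\big].\qquad∎$$

**Proof of Theorem 2.** Fix $t$ and $i\ne j$ attaining the maximum in the term to be bounded. Write $W=W_{ij}$ and $\sigma=\sigma_j(t)$, and omit the argument $t$. Since $R\ge1$, we may assume that this term exceeds a large constant. By (1), so do $W$ and $N_i$, and so does $\sigma$ in the demand case.

*The path.* Take a shortest path $i=k_0,\dots,k_h=j$ among those of width $W$, and let $S$ be its set of types. The path has no chord. For each $l$, choose a resource shared by $k_{l-1}$ and $k_l$. No other type in $S$ uses this resource.

Let $a'_k,C'\in\mathbb R^h$ be the restrictions of $a_k,C$ to the chosen resources. Give every other resource enough capacity to serve all queries. The vectors $a'_k$ for $k\in S\setminus\{j\}$ form a triangular matrix with positive diagonal, so they are a basis. Solving the bidiagonal system gives $z\in\mathbb R^S$ with
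$$\sum_{k\in S}z_ka'_k=0,\qquad z_j=1,\qquad|z_k|\asymp1.$$

*The rewards.* Let $\ell=2/(\alpha+\beta)$. Types outside $S$ have rewards uniform on $[1,1+\ell]$. For $k\in S$, set
$$g_k(q)=\lambda\|a'_k\|_1+\ell(\tfrac12-q)+\mathbf 1\{k=j\}\phi(q).$$
Here $\lambda$ is a large constant and $\phi$ is a bounded function chosen below.

Call a vector $y$ that is feasible for $V(C,d)$ *tight* if $\sum_{k\in S}a'_ky_k=C'$ and $y_k=d_k$ whenever $a'_k=0$. For such a vector, put $q_k=y_k/d_k$, $p_k=g_k(q_k)$, and
$$\Gamma=\sum_{k\in S}z_kp_k=\ell\sum_{k\in S}z_k(\tfrac12-q_k)+\phi(q_j).$$

**Lemma 5.** *Let $\lambda$ be large enough in terms of $A$ and $\ell$. If $y$ is tight, $X$ is feasible and $\delta=y-X$, then*
$$\sum_kp_k\delta_k\ge\Gamma\delta_j+\max_{k\in S}|\delta_k-z_k\delta_j|.$$

*Proof.* The capacity that the path types leave under $X$ is
$$v=\sum_{k\in S}a'_k\delta_k=\sum_{k\in S\setminus\{j\}}a'_k(\delta_k-z_k\delta_j)\ge0.$$
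By the basis property, $|\delta_k-z_k\delta_j|=O(\|v\|_1)$. Hence
$$\sum_{k\in S}p_k\delta_k=\Gamma\delta_j+\sum_{k\in S\setminus\{j\}}p_k(\delta_k-z_k\delta_j)\ge\Gamma\delta_j+(\lambda-O(1))\|v\|_1.$$
Types outside $S$ with $a'_k\ne0$ have $y_k=0$ and $X_k=O(\|v\|_1)$, so they contribute at least $-O(\|v\|_1)$. The remaining types contribute nonnegative terms. All implied constants here depend only on $A$ and $\ell$, so a large $\lambda$ proves the claim. ∎

By concavity, a tight vector is therefore the optimizer of $V(C,d)$ if $\Gamma=0$, or if $\Gamma>0$ and $y_j=d_j$.

*Case 1: the reward term.* Set $C'=\frac12\sum_{k\in S}a'_k\mu_k$. Let $\varepsilon=\varepsilon_0/\sqrt{1+N_j}$ for a small constant $\varepsilon_0$, and consider the two instances
$$\phi^\pm(q)=\pm\varepsilon\ell\min\{q,\tfrac14,1-q\}.$$
The two distributions of type $j$ have the same support and densities $(1+O(\varepsilon))/\ell$. They satisfy Assumption 1, and their Kullback–Leibler divergence is $O(\varepsilon^2)$.

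The forecast $Z$ uses no rewards after time $t$. So the two joint laws of all types and $Z$ have divergence $O(N_j\varepsilon^2)=O(\varepsilon_0^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\mathcal G$ be the event that $|d_k-\mu_k|\le\varepsilon_0\mu_k$ for all $k\in S$. Since $W$ is large, Chebyshev's inequality gives $\Pr(\mathcal G)\ge0.9$. On $\mathcal G$, define for $k\in S$
$$y_k^\pm=\frac{\mu_k}2+\xi^\pm z_k,\qquad\xi^\pm=\Big(\sum_{l\in S}\frac{z_l^2}{d_l}\Big)^{-1}\Big(\sum_{l\in S}\frac{z_l(d_l-\mu_l)}{2d_l}\pm\frac\varepsilon4\Big).$$
The first factor of $\xi^\pm$ is $\asymp W$, so $|\xi^\pm|\lesssim\varepsilon_0W$. For small $\varepsilon_0$, every $y_k^\pm/d_k$ lies in $[1/4,3/4]$. Thus $y^\pm$ extends to a tight vector, and substitution gives $\Gamma=0$. These vectors are the two optimizers, and $|y_i^+-y_i^-|\gtrsim\varepsilon W$.

The two events $\mathcal E^\pm=\mathcal G\cap\{|Z-y_i^\pm|\ge\frac12|y_i^+-y_i^-|\}$ cover $\mathcal G$. By the total variation bound, $\Pr^+(\mathcal E^+)+\Pr^-(\mathcal E^-)\ge0.4$. So in one of the instances, $\mathbb E[|y_i-Z|\mathbf 1_{\mathcal G}]\gtrsim\varepsilon W$.

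Choose $k\in S$ with $\mu_k=W$. On $\mathcal G$, Lemma 5 gives $|y_i-X_i|\lesssim D+|y_k-X_k|$. The three parts of Lemma 4 now yield
$$\varepsilon W\lesssim R+\sqrt{RW}+\sqrt{RB_i\mu_i/N_i}.$$
One of the three terms on the right is $\gtrsim\varepsilon W$. In each case $R\gtrsim\varepsilon^2H_i(t,W)\gtrsim\Psi^{\rm rew}$.

*Case 2: the demand term.* Assumption 2 gives $\sigma\le\sigma_j(0)\le W$. Take $\phi\equiv1+\ell\|z\|_1$, so that $\Gamma\ge1$ always. This is a single instance, which the policy may know. Set
$$C'=a'_j\mu_j+\tfrac12\sum_{k\in S\setminus\{j\}}a'_k\mu_k,\qquad\zeta=\frac1{12\|z\|_\infty}.$$
Let $\mathcal G$ be the event that $|d_j-\mu_j|\le3\zeta W$ and $d_k\ge3\mu_k/4$ for all $k\in S$. On $\mathcal G$, the values
$$y_j=d_j,\qquad y_k=\mu_k/2+z_k(d_j-\mu_j)\quad(k\in S\setminus\{j\})$$
extend to a tight vector, which is therefore optimal. Since $X_j\le d_j$, Lemma 5 gives $|y_i-X_i|\lesssim D$ on $\mathcal G$.

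Write $d_j-\mu_j=U+U'$, where $U$ and $U'$ are the centered counts up to and after time $t$. We use the Berry–Esseen theorem: a standardized sum of independent indicators with variance $v$ has distribution function within $O(v^{-1/2})$ of the standard normal.

The standard deviation of $U$ is at most $W$, so $\Pr(|U|\le\zeta W)\gtrsim1$. This follows from Chebyshev's inequality if the deviation is at most $\zeta W/2$, and from Berry–Esseen otherwise.

The variable $U'$ is independent of $(U,Z)$. By Berry–Esseen, it lies in each of $[\zeta\sigma,2\zeta\sigma]$ and $[-2\zeta\sigma,-\zeta\sigma]$ with probability $\gtrsim1$. For any value of $(U,Z)$, throughout one of these intervals we have
$$|\mu_i/2+z_i(U+U')-Z|\ge|z_i|\zeta\sigma.$$
The conditions $d_k\ge3\mu_k/4$ fail with probability $O(1/W)$. Hence $\mathbb E[|y_i-Z|\mathbf 1_{\mathcal G}]\gtrsim\sigma$, and Lemma 4 gives
$$\sigma\lesssim R+\sqrt{RB_i\mu_i/N_i}.$$
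Therefore $R\gtrsim H_i(t,\sigma)=\Psi^{\rm dem}$. ∎

## Appendix C. Missing Proofs in Section 5

**Proof of Theorem 3.** *The schedules.* Type 1 arrives at the multiples of $h$. In the other periods of $I=[1,T/2]$, types 2 and 3 alternate. In the other periods after $T/2$, a fair coin chooses between types 2 and 3. This defines $P^\circ$. For each outcome $\omega$ of the coins, let $P^\omega$ be the corresponding deterministic schedule. All volumes are at least $\sqrt T$, so Assumption 2 holds.

In all these schedules, $N_i(t)/\mu_i\lesssim t/T\lesssim(1+N_j(t))/\mu_j$ for all $i,j$. Since $W_{ij}\le\mu_j$, (1) gives $\Psi^{\rm rew}\lesssim1$. For $P^\omega$ the demand term is zero.

For $P^\circ$, we have $\sigma_j(t)^2\le T-t$. If $T-t\ge4h$, then $B_i(t)\gtrsim(T-t)/h$, so $\sigma_j(t)^2/B_i(t)\lesssim h$. Otherwise $\sigma_j(t)\le2\sqrt h$. Thus $\Psi^{\rm dem}\lesssim h$.

*The instance.* Let $\ell=2/(\alpha+\beta)$. Give types 3, 1 and 2 rewards uniform on $[1,1+\ell]$, $[2+\ell,2+2\ell]$ and $[3+2\ell,3+3\ell]$, respectively. Let $\mu^\circ$ be the volume of type 2 under $P^\circ$, and use $C=\mu^\circ+\sqrt T$ for every schedule. The optimizer of (2) serves types in the order 2, 1, 3.

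Call $\omega$ *low* if its total type-2 count is at most $\mu^\circ$. By symmetry, at least half of the outcomes are low. Let $f(\omega)$ be the expected value of $X_1(I)$ when the sample shows $\omega$. This value is the same under $P^\omega$ and under $P^\circ$, because the schedules agree on $I$.

*Case 1: $f(\omega)\le\sqrt T/6$ for some low $\omega$.* Under $P^\omega$ we have $y_1\ge\sqrt T$ and $d_1(I)\ge d_1/3$. So $q_1d_1(I)\ge\sqrt T/3$. Lemma 4(b) gives $\sqrt T\lesssim\sqrt{RT/h}$, that is, $R\gtrsim h$.

*Case 2: $f(\omega)>\sqrt T/6$ for all low $\omega$.* Under $P^\circ$ we have $\mathbb EX_1(I)\ge\sqrt T/12$. The actual count $d_2$ is independent of $X_1(I)$ and has variance $\asymp T$. By Berry–Esseen, $\Pr(d_2\ge C)\gtrsim1$. On that event $y=(0,C,0)$, and
$$D=p_2(C-X_2)-p_1X_1-p_3X_3\ge X_1\ge X_1(I).$$
Lemma 4(a) gives $R\gtrsim\sqrt T$. ∎

**Proof of Theorem 4.** Work on the event of Lemma 3. Since $\hat\sigma_j\le\sqrt T$,
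$$\rho^\star\le M(\sqrt T,\dots,\sqrt T)\le\rho^\star+\kappa n\sqrt{TL}/\hat b_i.$$
If $\rho_\theta<\rho^\star$, then $\theta<\rho^\star$, so $\Delta_t\lesssim1/s+(\rho^\star)^2/\theta$. Otherwise,
$$\Delta_t\lesssim1/s+(\rho^\star)^2+\min\{\theta^2,\ TL/B_i(t)^2\}.$$
Put $x=\sqrt{TL}/\theta$. Including the periods with $s_i(t)<8L$ and the failure event, we obtain
$$\mathbb E[\Delta_t\mid j_t=i]\lesssim\min\Big\{1,\frac{L\Psi}{\theta s_i(t)}\Big\}+\frac{\theta^2x^2}{(x+B_i(t))^2}+e^{-L}.$$
Multiply by $P_t(i)$ and sum. By (6), the first term gives $O(\theta^{-1}\Psi\log^2T)$. By comparison with an integral, the second gives $O(\theta^2x)=O(\theta\sqrt{TL})$.

For the last statement, $\hat b_j\ge\hat\sigma_j^2$, so the margin is at least $\rho^\star$. Since $\hat b_j+L\asymp B_j+L$, Step 4 in the proof of Lemma 3 bounds its square with $\sqrt{B_j}$ in place of $\sigma_j$. The proof of Theorem 1 then applies. ∎

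**Proof of Corollary 1.** We have
$$\frac{N_i(t)W_{ij}^2}{2T^2}\le H_i(t,W_{ij})\le N_i(t)\wedge W_{ij}.$$
So statement 2 is equivalent to $\Psi^{\rm rew}=o(T)$, and hence to $\Psi=o(T)$. Theorem 2 shows that statement 1 implies statement 2. Statement 3 implies statement 1 by the definition of $R^*$.

It remains to assume $\Psi=o(T)$ and prove statement 3. The margin $1/\hat b_i$ does not depend on $L$, and it is at most $\rho^\star$ for every $L\ge1$. Fix $L\ge1$ and $\eta\in(0,1)$. Using $\rho^\star\le\eta+(\rho^\star)^2/\eta$ in Lemma 3 and summing by (6) gives
$$\frac{\operatorname{Reg}(\pi,P)}T\lesssim\eta+e^{-L}+\frac{L\Psi}{\eta T}\log\Big(1+\frac{\eta T}{L\Psi}\Big).$$
The last term vanishes as $T\to\infty$. Letting $\eta\to0$ and $L\to\infty$ completes the proof. ∎
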